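# Coresets for Sphere Fitting with an Additive Dependence on log n

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $P$ be a set of $n$ points in $\mathbb R^d$. An $\varepsilon$-coreset for sphere fitting is a positively weighted subset of $P$ that preserves the sum of distances to every sphere within a factor of $1\pm\varepsilon$. We prove that for $\varepsilon\le 1/2$ there is always such a coreset of size
$$O\big(d\,\varepsilon^{-2}\log(d/\varepsilon)+\log n\,\log(1/\varepsilon)\big).$$
This improves the bound $O(d^2\varepsilon^{-2}\log^2 n)$ of Epstein and Feldman. The term that grows with $n$ involves neither $d$ nor a power of $1/\varepsilon$. The construction takes expected time $n\cdot\mathrm{poly}(d,\log n)$ in real arithmetic, ignoring the dependence of convex programming on precision. For $d\ge2$, small $\varepsilon$ and $n\ge1/\varepsilon$, we show that the second term is necessary. When also $d\ge\varepsilon^{-2}$ and $n\ge d^2$, the first term is necessary up to a factor of $O(\log d)$.

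**Keywords:** sphere fitting; coresets; partial coloring; Lewis weights; lower bounds

## 1. Introduction

A robust way to fit a sphere to a finite set $P\subseteq\mathbb R^d$ is to choose a center $x$ and a radius $r$ that minimize
$$\sum_{p\in P}\big|\,\|p-x\|-r\,\big|.$$
The minimizer is called the median-sphere. The objective is not convex and is expensive to optimize, so it is useful to replace $P$ first by a small weighted subset with nearly the same objective. This paper studies how small that subset can be.

### 1.1. Related Work

#### 1.1.1. Thinnest Annulus and Median-Sphere

Agarwal, Har-Peled and Varadarajan [2] approximate the thinnest enclosing annulus by linearizing squared distances. For the median-sphere in fixed dimension, Har-Peled [3] gives a $(1+\varepsilon)$-approximation in time $O(n+\mathrm{poly}(\log n,1/\varepsilon))$. His summary consists of surface patches rather than input points.

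#### 1.1.2. Coresets for Spheres

Varadarajan and Xiao [4,5] obtained coresets of polylogarithmic size for circles in the plane by bounding the total sensitivity. For general $d$, Theorem 2 of Epstein and Feldman [1] states the size
$$O\big(d^2\varepsilon^{-2}\log^2 n\,\log(1/\delta)\big),\tag{1}$$
where $\delta$ is the failure probability. Their running time contains the terms $dn^2$ and $n/(d\varepsilon^{3d})$. Substituting their sensitivity estimate $O(d\log n)$ directly into the sampling framework of [7,8] gives the slightly better size $O(d^2\varepsilon^{-2}\log n\log(d\log n))$ for constant $\delta$. Our proofs do not use these estimates.

#### 1.1.3. Sparsification

Hyperplanes are limits of spheres. For hyperplanes, Talagrand [9] proved that $O(d\varepsilon^{-2}\log d)$ points suffice, and Cohen and Peng [10] gave an efficient construction. Reis and Rothvoss [11] recently removed the logarithm, without a polynomial-time algorithm. Jambulapati, Lee, Liu and Sidford [12] treat non-homogeneous regression losses by computing weights at every scale. The number of scales then multiplies $d\varepsilon^{-2}$.

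#### 1.1.4. Partial Coloring

Finding a partial coloring by projecting a Gaussian vector is due to Rothvoss [13]. Sparsification by repeated partial colorings appears in [14], and with exact linear constraints in [15]. We use this scheme, together with the Lewis-weight and contraction argument of [9,10].

### 1.2. Coreset Definition

We use the same notion as [1]. A coreset is a subset of the input, its weights are positive, and its guarantee holds for all spheres simultaneously; see Definition 1.

### 1.3. Main Contribution

For $\varepsilon,\delta\in(0,1/2]$, Theorem 2 replaces (1) by
$$O\Big(\frac d{\varepsilon^2}\log\frac d{\varepsilon\delta}+\log n\,\log\frac1\varepsilon\Big).$$
This is smaller by a factor of $\Omega(d\log n)$ whenever $n\ge d/\varepsilon^2$.

Theorem 3 gives lower bounds for $d\ge2$ and $\varepsilon$ below an absolute constant. In that range, once $\log n\ge d\varepsilon^{-2}\log(d/\varepsilon)$, the optimal worst-case size is $\Theta(\log n\log(1/\varepsilon))$, with constants independent of $d$. We do not determine the first term exactly.

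The upper bound rests on a decomposition. For each of $O(\log n)$ scales of the radius we fix one reference function. Apart from two easy cases, the distance to a sphere splits into two parts. The first depends only on the reference and the radius, and is controlled by about $\log(1/\varepsilon)$ linear equations per scale. The second is controlled by scores whose sum, over all scales together, is $O(d)$.

### 1.4. Overview

Sections 2.1 and 2.2 contain definitions and tools. Section 2.3 gives the algorithms, and Section 2.4 analyzes them. Section 3 proves the lower bounds, and Section 4 lists open problems.

## 2. Methods

### 2.1. Median-Sphere

#### 2.1.1. Notation

Let $S(x,r)$ be the sphere and $B(x,r)$ the closed ball with center $x$ and radius $r\ge0$. For $S=S(x,r)$ and a weighted set $(C,w)$, put
$$\operatorname{dist}(p,S)=\big|\|p-x\|-r\big|,\qquad \operatorname{cost}(C,w,S)=\sum_{p\in C}w(p)\operatorname{dist}(p,S).$$
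We write $\|f\|_w=\sum_{p\in C}w(p)|f(p)|$ and $t_\pm=\max\{\pm t,0\}$. Logarithms are to base 2, and all implied constants are absolute. Let $W$ be the $(d+2)$-dimensional space spanned by the affine functions and $p\mapsto\|p\|^2$. It contains
$$\ell_S(p)=\|p-x\|^2-r^2,\qquad\text{and}\qquad|\ell_S(p)|=\operatorname{dist}(p,S)\,(\|p-x\|+r).\tag{2}$$

Running times count real arithmetic operations and Gaussian samples. A convex program with $v$ variables and $m$ terms or constraints is charged $m\cdot\mathrm{poly}(v)$, so its dependence on precision is suppressed. The size bounds do not depend on this convention.

#### 2.1.2. Problem Statement

**Definition 1** (Coreset for median-sphere). A pair $(C,w)$ with $C\subseteq P$ and $w:C\to(0,\infty)$ is an *$\varepsilon$-coreset* of $P$ if every sphere $S$ satisfies
$$|\operatorname{cost}(C,w,S)-\operatorname{cost}(P,1,S)|\le\varepsilon\operatorname{cost}(P,1,S).$$

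Fix $n=|P|\ge2$.

**Definition 2** (Normalized set). A positively weighted set $(C,w)$ is *normalized* if $|C|\le n$ and
$$\sum_{p\in C} w(p)=n,\qquad\sum_{p\in C} w(p)p=0,\qquad\sum_{p\in C} w(p)\|p\|=n,\qquad\max_{p\in C}\|p\|\le n.$$

A translation and a scaling make $(P,1)$ normalized, and neither affects Definition 1.

### 2.2. References and Scores

Let $(C,w)$ be normalized and let $m=|C|$. A *scale* is a power of two $R$ with $1/4\le R<2n^2$. There are $L=O(\log n)$ scales. For each of them define
$$\mathcal L_R=\big\{p\mapsto\|p\|^2-2\langle x,p\rangle+a\ :\ \|x\|\le2R,\ |a|\le3R^2\big\},$$
$$\|f\|_{w,R}=\sum_{p\in C}w(p)|f(p)|\frac R{\max\{R,\|p\|\}}.$$

**Definition 3** (Reference). A *reference* at scale $R$ is a function $\ell_R\in\mathcal L_R$ such that
$$\Lambda_R:=\|\ell_R\|_{w,R}\le2\min_{\ell\in\mathcal L_R}\|\ell\|_{w,R}.$$

Finding a reference is a convex program in $d+1$ variables.

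**Theorem 1** (Lewis weights [16,10]). *Let $X\subseteq\mathbb R^C$ be a subspace of dimension $D\ge1$. There are numbers $\lambda_p\ge0$ and unit vectors $u_p\in\mathbb R^D$ such that*
$$\sum_p\lambda_pu_pu_p^{\mathsf T}=I,\qquad X=\{(\lambda_p\langle u_p,z\rangle)_{p\in C}:z\in\mathbb R^D\}.$$
*In particular, $\sum_p\lambda_p=D$. Estimates $\tilde\lambda_p\in[\lambda_p,2\lambda_p]$ can be computed in time $m\cdot\mathrm{poly}(D,\log m)$.*

Apply this to $X=\{(w(p)b(p))_{p\in C}:b\in W\}$, so that $D\le d+2$. The vector $z$ that represents $b$ equals $\sum_qw(q)b(q)u_q$. Therefore, for $b\in W$,
$$w(p)b(p)=\sum_{q\in C}w(q)b(q)\,\lambda_p\langle u_p,u_q\rangle,\qquad w(p)|b(p)|\le\lambda_p\|b\|_w.\tag{3}$$
The *score* of $p\in C$ is
$$s(p)=\tilde\lambda_p+\max_R\frac{w(p)\,\ell_R(p)_-}{\Lambda_R}+\frac{d\,w(p)\|p\|}n.\tag{4}$$
If $\Lambda_R=0$, then $\ell_R$ vanishes on $C$, and we read the quotient as $0$.

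We also need four standard facts about independent standard Gaussian vectors $g,g'$ [17,18]. For a bounded set $T$, let
$$\gamma(T)=\mathbb E\sup_{v\in T}|\langle g,v\rangle|,\qquad\operatorname{rad}(T)=\sup_{v\in T}\|v\|.$$

- **(G1)** If $T$ lies in the absolutely convex hull of $m$ vectors of norm at most $\sigma$, then $\gamma(T)\le\sigma\sqrt{2\ln(2m)}$.
- **(G2)** Applying to each coordinate a 1-Lipschitz map that fixes $0$ increases $\gamma(T)$ by at most a constant factor.
- **(G3)** If $F$ is real-valued and $\sigma$-Lipschitz, then $\Pr[F(g)>\mathbb EF(g)+t\sigma]\le e^{-t^2/2}$ for $t>0$.
- **(G4)** (Maurey–Pisier.) If $F$ is vector-valued and Lipschitz, and $\Psi$ is a seminorm, then $\mathbb E\Psi(F(g)-\mathbb EF(g))\le\frac\pi2\mathbb E\Psi(F'(g)g')$.

### 2.3. Algorithms

#### 2.3.1. One Reduction Step

Algorithm 1 reweights the points of low score. It preserves the weighted sums of a short list of functions exactly, and it sets a constant fraction of the weights to zero.

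---

**Algorithm 1:** REDUCE$(C,w,J)$

**Input:** A normalized set of $m$ points and an integer $J\ge1$, such that $m\ge\max\{20k,\,182(d+2)\}$ for $k=d+2+LJ$.

**Output:** A normalized set $(C',w')$ with $C'\subseteq C$.

1. Compute the references $\ell_R$ and the scores (4).
2. Let $Q$ consist of the $\lceil m/2\rceil$ points of lowest score.
3. Let $\Phi$ be the following list of $k$ functions of $p$: the constant $1$, the $d$ coordinates, $\|p\|$, and $(R^2+\ell_R(p)_+)^{1/2-j}$ for every scale $R$ and $0\le j<J$.
4. Split $Q$ into blocks of between $10k$ and $20k$ points.
5. Let $K$ be the set of $y\in[-1,1]^Q$ such that $\sum_{p\in Z}y_pw(p)\phi(p)=0$ for every block $Z$ and every $\phi\in\Phi$.
6. Draw a standard Gaussian $g\in\mathbb R^Q$ and let $y$ be its nearest point in $K$. Repeat until at least $|Q|/40$ coordinates of $y$ equal $-1$.
7. Set $w'(p)=(1+y_p)w(p)$ on $Q$ and $w'=w$ elsewhere. Return the points of positive weight, with weights $w'$.

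---

#### 2.3.2. Coreset Construction

Algorithm 2 repeats this step. Earlier rounds use a larger $J$, so that the errors are summable. The number $c_0$ is a sufficiently large absolute constant.

---

**Algorithm 2:** SPHERECORESET$(P,\varepsilon,\delta)$

**Input:** A set $P$ of $n$ points, and $\varepsilon,\delta\in(0,1/2]$.

**Output:** A weighted subset $(C,w)$ of $P$.

1. Normalize $P$ and set $(C,w):=(P,1)$.
2. Set $m_0:=c_0\big(d\varepsilon^{-2}\log\frac d{\varepsilon\delta}+\log n\log\frac1\varepsilon\big)$.
3. While $|C|>m_0$, set $J:=\big\lceil\log_{4/3}\frac{c_0|C|}{\varepsilon m_0}\big\rceil$ and $(C,w):=$ REDUCE$(C,w,J)$.
4. Return $(C,w)$ in the original coordinates.

---

### 2.4. Analysis

**Theorem 2.** *Let $P$ be a set of $n\ge2$ points in $\mathbb R^d$, and let $\varepsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, the output of Algorithm 2 is an $\varepsilon$-coreset of $P$. It always has*
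$$O\Big(\frac d{\varepsilon^2}\log\frac d{\varepsilon\delta}+\log n\,\log\frac1\varepsilon\Big)$$
*points. The expected running time is $n\cdot\mathrm{poly}(d,\log n)$ in the model of Section 2.1.1.*

The five lemmas below concern a single call to Algorithm 1.

#### 2.4.1. The Total Score

We first bound the difference between functions of two scales, outside the annulus that separates those scales.

**Lemma 1.** *Let $R\le R'$, $\ell\in\mathcal L_R$ and $\ell'\in\mathcal L_{R'}$. Then $\|\ell_-\|_w\le8\|\ell\|_{w,R}$, and*
$$\sum_{p\in C:\ \|p\|\notin(8R,8R']}w(p)|\ell(p)-\ell'(p)|\le20\big(\|\ell\|_{w,R}+\|\ell'\|_{w,R'}\big).$$

**Proof.** If $\|p\|>8R$, then
$$\ell(p)\ge\|p\|^2-4R\|p\|-3R^2\ge\tfrac{29}{64}\|p\|^2.\tag{5}$$
So $\ell$ is negative only where $\|p\|\le8R$. There, $R/\max\{R,\|p\|\}\ge1/8$, which proves the first claim.

The same bound on this factor, for both $R$ and $R'$, handles the terms of the second claim with $\|p\|\le8R$. If $\|p\|>8R'$, then (5) applied to $\ell'$ gives
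$$|\ell(p)-\ell'(p)|\le8R'\|p\|+6R'^2\le\tfrac{35}4R'\|p\|\le20\,\ell'(p)\frac{R'}{\|p\|}.$$
Multiply by $w(p)$ and sum. $\square$

The next lemma is what separates $d$ from $\log n$.

**Lemma 2.** *We have $\sum_{p\in C}s(p)\le91(d+2)$. Consequently, every $p\in Q$ satisfies*
$$s(p)\le\tau:=182(d+2)/m\le1.$$

**Proof.** Scan the scales in nondecreasing order of $\Lambda_R$. *Keep* $R$ if $\|\ell_R-\ell_{R'}\|_w>80\Lambda_R$ for every previously kept $R'$. Any two kept scales then satisfy
$$\|\ell_R-\ell_{R'}\|_w>40(\Lambda_R+\Lambda_{R'}).$$

Let $R_1<\dots<R_h$ be the kept scales. For $j<h$, put
$$b_j=\ell_{R_j}-\ell_{R_{j+1}},\qquad Z_j=\{p\in C:8R_j<\|p\|\le8R_{j+1}\}.$$
By Lemma 1, more than half of $\|b_j\|_w$ comes from $Z_j$. The sets $Z_j$ are disjoint, so for every nonzero vector $\alpha$,
$$\Big\|\sum_j\alpha_jb_j\Big\|_w\ge\sum_j|\alpha_j|\big(\|b_j\mathbf 1_{Z_j}\|_w-\|b_j\mathbf 1_{C\setminus Z_j}\|_w\big)>0.$$
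Thus the $b_j$ are linearly independent. They are affine functions, so $h\le d+2$.

Every scale $R$ has a kept scale $R'$ with $\Lambda_{R'}\le\Lambda_R$ and $\|\ell_R-\ell_{R'}\|_w\le80\Lambda_R$. By (3),
$$\max_R\frac{w(p)\ell_R(p)_-}{\Lambda_R}\le80\lambda_p+\sum_{j=1}^h\frac{w(p)\ell_{R_j}(p)_-}{\Lambda_{R_j}}.$$
By Lemma 1, the right side sums over $p$ to at most $88(d+2)$. The other two terms of (4) contribute at most $2(d+2)+d$.

Finally, at least $m/2$ points have a score no smaller than the largest score in $Q$. This gives the second claim. $\square$

#### 2.4.2. The Random Reweighting

In Lemmas 3 and 4, $y$ denotes the result of a single draw in Line 6.

**Lemma 3.** *(i) With probability at least $1/40$, at least $|Q|/40$ coordinates of $y$ equal $-1$.*

*(ii) For every bounded $T\subseteq\mathbb R^Q$ and $t>0$,*
$$\Pr\Big[\sup_{v\in T}|\langle y,v\rangle|>\tfrac\pi2\gamma(T)+t\operatorname{rad}(T)\Big]\le e^{-t^2/2}.$$

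**Proof.** The nearest-point map $F$ onto the symmetric polytope $K$ is odd, 1-Lipschitz and piecewise affine. For almost every $g$, its derivative is the orthogonal projection onto the direction space of the smallest face containing $y=F(g)$.

(i) Let $U$ be the number of coordinates with $|y_p|=1$. Line 5 has at most $|Q|/10$ equations, so $\operatorname{tr}F'(g)\ge0.9|Q|-U$. Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}F'(g)=\mathbb E\langle g,y\rangle\le\mathbb E\|g\|_1=\sqrt{2/\pi}\,|Q|\le0.8|Q|.$$
Hence $\mathbb EU\ge|Q|/10$. By symmetry, the expected number of coordinates equal to $-1$ is at least $|Q|/20$. That number never exceeds $|Q|$, and (i) follows.

(ii) Let $\Psi(z)=\sup_{v\in T}|\langle z,v\rangle|$. By Jensen's inequality, an orthogonal projection of $g'$ does not increase its expected seminorm. Since $\mathbb Ey=0$, (G4) gives $\mathbb E\Psi(y)\le\frac\pi2\gamma(T)$. Now apply (G3) to $\Psi\circ F$. $\square$

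For $A\subseteq Q$, write
$$\mathcal E_A[f]=\sum_{p\in A}y_pw(p)f(p),\qquad\sigma_A=\Big(\sum_{p\in A}w(p)^2\Big)^{1/2}.$$
We always have $|\mathcal E_A[f]|\le\|f\|_w$, and $\mathcal E_Q[\phi]=0$ for $\phi\in\Phi$. Let $\mathcal A$ consist of the empty set and the sets $Q\cap B(q,\rho)$ with $q\in Q$ and $\rho\ge0$. It has at most $m^2+1$ members.

**Lemma 4.** *Let $\Gamma=c_1\sqrt{\log(m/\delta)}$ and $\Delta=\Gamma\sqrt\tau$, where $c_1$ is a large constant. With probability at least $1-\delta/(40m)$, all of the following hold.*

*(a) For every scale $R$, $A\in\mathcal A$, $b\in W$ and $\alpha,\beta\in\mathbb R$,*
$$\big|\mathcal E_{Q\setminus A}[(b+\alpha\ell_R+\beta)_+-(\alpha\ell_R+\beta)_+]\big|\le\Delta\|b\|_w.$$

*(b) For every scale $R$, $A\in\mathcal A$ and $\theta\ge0$,*
$$\big|\mathcal E_{Q\setminus A}[(-\ell_R-\theta)_+]\big|\le\Delta\Lambda_R.$$

*(c) For every $A=Q\cap B(q,\rho)$ with $q\in Q$, and every $x\in\mathbb R^d$,*
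$$|\mathcal E_A[1]|\le\Gamma\sigma_A,\qquad\big|\mathcal E_A[\,\|\cdot-x\|-\|q-x\|\,]\big|\le\Gamma\rho\,\sigma_A.$$

*(d) For every $S=S(x,r)$ with $\|x\|+r\le m$, we have $|\mathcal E_Q[\operatorname{dist}(\cdot,S)]|\le\Delta n$.*

**Proof.** For (a)–(c), we apply Lemma 3(ii) with $t=O(\sqrt{\log(m/\delta)})$ to $O(m^7)$ sets and take a union bound. The count uses $L\le m$. We describe the sets in turn.

(a) By homogeneity, assume $\|b\|_w\le1$. Let $T_0$ be the set of the resulting vectors $v=(w(p)b(p))_{p\in Q}$. By (3), $|v_p|\le\tau$. Also by (3), $T_0$ lies in the absolutely convex hull of the $m$ vectors $(\lambda_p\langle u_p,u_q\rangle)_{p\in Q}$, $q\in C$. Each has squared norm at most
$$\tau\sum_{p\in C}\lambda_p\langle u_p,u_q\rangle^2=\tau.$$
Thus $\operatorname{rad}(T_0)\le\sqrt\tau$, and $\gamma(T_0)=O(\sqrt{\tau\log m})$ by (G1).

Fix $R$ and $A$. Put $a_p=w(p)(\alpha\ell_R(p)+\beta)$ and $\kappa_a(z)=(z+a)_+-a_+$. We must bound
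$$\sum_{p\in Q\setminus A}y_p\kappa_{a_p}(v_p).$$
Each $\kappa_a$ is 1-Lipschitz and fixes $0$. For fixed $(\alpha,\beta)$, the image of $T_0$ therefore has radius at most $\sqrt\tau$, and it has $\gamma=O(\sqrt{\tau\log m})$ by (G2).

It remains to discretize $(\alpha,\beta)$. For $|z|\le\tau$, the map $a\mapsto\kappa_a(z)$ is 1-Lipschitz, and it is constant on each of $(-\infty,-\tau]$ and $[\tau,\infty)$. The lines $a_p=j\tau/m$, for $p\in Q$ and integers $|j|\le m$, divide the $(\alpha,\beta)$-plane into $O(m^4)$ faces of all dimensions. Within one face, each summand varies by at most $\tau/m$. So one representative per face suffices, at an extra error of $\tau\le\sqrt\tau$.

(b) As a function of $\theta\ge0$, the sum is piecewise linear, has at most $m$ breakpoints, and is eventually zero. It suffices to test $\theta=0$ and the breakpoints, which do not depend on $y$. Each tested vector has entries in $[0,\tau\Lambda_R]$ by (4). By Lemma 1, its entries sum to at most $8\Lambda_R$. Its norm is therefore at most $\sqrt{8\tau}\,\Lambda_R$.

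(c) Fix $q$ and $A$, and take the smallest admissible $\rho$. The first inequality concerns a single vector of norm $\sigma_A$. For the second, let
$$T=\big\{\big(w(p)(\|p-x\|-\|q-x\|)\big)_{p\in A}:x\in\mathbb R^d\big\}.$$
The triangle inequality gives $\operatorname{rad}(T)\le\rho\sigma_A$.

To bound $\gamma(T)$, use $\|z\|=\sqrt{\pi/2}\,\mathbb E|\langle\xi,z\rangle|$ for an independent standard Gaussian $\xi\in\mathbb R^d$. Put $a_p=\langle\xi,p-q\rangle$ and $\theta=\langle\xi,x-q\rangle$. With $\operatorname{sgn}0=1$,
$$|a_p-\theta|-|\theta|=\int_0^1a_p\operatorname{sgn}(\zeta a_p-\theta)\,d\zeta.$$
Order $A$ by the values $a_p$. Let $M$ be the largest absolute partial sum of the numbers $g_pw(p)a_p$ in this order. The sign in the integrand changes at most once along the order, so for every $\theta$,
$$\Big|\sum_{p\in A}g_pw(p)(|a_p-\theta|-|\theta|)\Big|\le3M.$$
Doob's inequality gives $\mathbb E_gM\le2(\sum_{p\in A}w(p)^2a_p^2)^{1/2}$. Averaging over $\xi$ yields $\gamma(T)\le6\sqrt{\pi/2}\,\rho\sigma_A$.

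(d) Since $\mathcal E_Q[1]=0$, we may use the vector $v_p=w(p)(\operatorname{dist}(p,S)-\operatorname{dist}(0,S))$. It satisfies $|v_p|\le w(p)\|p\|\le\tau n/d$ and $\|v\|_1\le n$. Hence $\|v\|\le n\sqrt{\tau/d}$.

Take a $(1/m)$-net of the admissible pairs $(x,r)$ in the norm $\|x\|+|r|$, with at most $(3m^2)^{d+1}$ members. Apply Lemma 3(ii) to each member, now with $t=O(\sqrt{d\log(m/\delta)})$. Rounding to the net changes $\mathcal E_Q[\operatorname{dist}(\cdot,S)]$ by at most $n/m\le n\sqrt\tau$. $\square$

#### 2.4.3. The Error of One Step

**Lemma 5.** *The output $(C',w')$ of Algorithm 1 is normalized and has at most $79m/80$ points. With probability at least $1-\delta/m$, every sphere $S$ satisfies*
$$|\operatorname{cost}(C',w',S)-\operatorname{cost}(C,w,S)|\le O\Big(\sqrt{\tfrac{d\log(m/\delta)}m}+\big(\tfrac34\big)^J\Big)\operatorname{cost}(C,w,S).$$

**Proof.** Lines 3 and 5 preserve the normalization, and Line 6 gives the size. The accepted $y$ is a single draw conditioned on an event of probability at least $1/40$. So (a)–(d) of Lemma 4 hold with probability at least $1-\delta/m$. Assume that they do.

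Fix $S=S(x,r)$ and put $\nu=\operatorname{cost}(C,w,S)$. The change in cost is $\mathcal E_Q[\operatorname{dist}(\cdot,S)]$. We show that its absolute value is $O(\Delta+(3/4)^J)\nu$. Note that $1/n\le1/m\le\Delta$.

**Case 1: $r>n^2$.** Let $b=\ell_S/(\|x\|+r)\in W$. By (2) and $\|p\|\le n$,
$$\big||b(p)|-\operatorname{dist}(p,S)\big|\le\operatorname{dist}(p,S)/n.$$
Apply (a) to $b$ and to $-b$, with $A=\emptyset$ and $\alpha=\beta=0$. This gives $|\mathcal E_Q[|b|]|\le2\Delta\|b\|_w\le4\Delta\nu$. The error is at most $(4\Delta+1/n)\nu$.

**Case 2: $\|x\|>2r$ or $r<1/4$.** The normalization and the triangle inequality give
$$\nu\ge n(\|x\|-r),\qquad\nu\ge n(1-\|x\|-r).$$
If $\|x\|>2r$, the first bound gives $3\nu\ge n(\|x\|+r)$, and adding the second gives $4\nu\ge n$. Otherwise $\|x\|+r<3/4$, and the second bound gives $4\nu\ge n$. In both situations,
$$4\nu\ge n\max\{1,\|x\|+r\}.$$
If $\|x\|+r\le m$, the error is at most $4\Delta\nu$ by (d). If not, subtracting the constant $\operatorname{dist}(0,S)$ bounds the error by $\sum_pw(p)\|p\|=n\le4\nu/m$.

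**Case 3: $1/4\le r\le n^2$ and $\|x\|\le2r$.** Choose the scale $R$ with $R/2<r\le R$. Then $\ell_S\in\mathcal L_R$. Since $\|p-x\|+r\le4\max\{R,\|p\|\}$, (2) gives $\|\ell_S\|_{w,R}\le8r\nu$. Put $b=\ell_S-\ell_R$. Definition 3 and Lemma 1, with $R'=R$, yield
$$\Lambda_R\le16r\nu,\qquad\|b\|_w\le480r\nu.\tag{6}$$
Let $f(p)=\|p-x\|-r$, so that $\operatorname{dist}(\cdot,S)=f_++f_-$. We treat three contributions.

*Outside the sphere.* We have $f_+=\sqrt{r^2+(\ell_S)_+}-r$. We compare it with $F=\sqrt{r^2+(\ell_R)_+}-r$. For real $t$,
$$\sqrt{r^2+t_+}-r=\int_0^\infty\big(t_+-(t-\theta)_+\big)\frac{d\theta}{4(r^2+\theta)^{3/2}},$$
and the measure in this integral has mass $1/(2r)$. Applying (a) to both terms of the integrand gives
$$|\mathcal E_Q[f_+-F]|\le\Delta\|b\|_w/r\le480\Delta\nu.$$
Moreover, $|f_+-F|\le|b|/(2r)$, so $\|F\|_w\le241\nu$.

Next write $F(p)=\frac12\int_0^{\ell_R(p)_+}(r^2+t)^{-1/2}\,dt$, and expand
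$$(r^2+t)^{-1/2}=\sum_{j\ge0}4^{-j}\binom{2j}j(R^2-r^2)^j(R^2+t)^{-j-1/2}.$$
The terms with $j<J$ integrate to a linear combination of members of $\Phi$, on which $\mathcal E_Q$ vanishes. Since $0\le R^2-r^2\le\frac34R^2$, the other terms are nonnegative and sum to at most $4(3/4)^J(r^2+t)^{-1/2}$. Hence
$$|\mathcal E_Q[F]|\le4(3/4)^J\|F\|_w\le964(3/4)^J\nu.$$

*Inside the sphere, away from its center.* If $B(x,r/8)$ contains no point of $Q$, let $A=\emptyset$. Otherwise choose such a point $q$ and let $A=Q\cap B(q,r/4)$. In either case,
$$Q\cap B(x,r/8)\subseteq A\subseteq B(x,3r/8).$$
For $p\in Q\setminus A$ we have $\ell_S(p)_-\le\frac{63}{64}r^2$. Taylor's formula for $t\mapsto r-\sqrt{r^2-t}$ gives
$$f_-(p)=\frac{(-\ell_S(p))_+}{2r}+\int_0^{63r^2/64}\frac{(-\ell_S(p)-\theta)_+}{4(r^2-\theta)^{3/2}}\,d\theta.$$
This is a mixture of the functions $(-b-\ell_R-\theta)_+$, $\theta\ge0$, of total mass $4/r$. By (a), (b) and (6),
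$$|\mathcal E_{Q\setminus A}[f_-]|\le\frac4r\,\Delta\,(\|b\|_w+\Lambda_R)=O(\Delta\nu).$$

*Near the center.* Suppose $A\ne\emptyset$. On $A$ we have $f_-\ge r/2$ and $(\ell_S)_-\ge r^2/2$. The first inequality gives $\sum_{p\in A}w(p)\le2\nu/r$. The second, together with (3), (4) and (6), gives
$$w(p)\,r^2/2\le w(p)\big(\ell_R(p)_-+|b(p)|\big)\le\tau(\Lambda_R+\|b\|_w)\le496\,\tau r\nu.$$
Therefore $\sigma_A=O(\sqrt\tau\,\nu/r)$. For $p\in A$,
$$f_-(p)=(r-\|q-x\|)-(\|p-x\|-\|q-x\|).$$
So (c) gives $|\mathcal E_A[f_-]|\le\frac54\Gamma r\sigma_A=O(\Delta\nu)$.

Adding the three contributions completes Case 3. $\square$

#### 2.4.4. Proof of Theorem 2

**Coreset's size.** Consider a round with $m=tm_0$ points, where $t>1$. Then
$$LJ=O\big(\log n\,(\log c_0+\log t+\log(1/\varepsilon))\big),\qquad m\ge tc_0\big(d+\log n\log(1/\varepsilon)\big).$$
For large $c_0$, the input condition of Algorithm 1 therefore holds. Each round shrinks the set by a factor of at least $80/79$, so the algorithm stops with at most $m_0$ points.

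**Running time.** If any round is executed, then $1/\varepsilon\le m_0<n$. Thus $J=O(\log n)$ and $k=O(d+\log^2n)$. A round computes Lewis weights and solves $L$ convex programs with $d+1$ variables and $m$ terms. It makes at most 40 draws in expectation. Each projection splits over the blocks into convex quadratic programs with at most $20k$ variables. So a round costs $m\cdot\mathrm{poly}(d,\log n)$ in expectation, and the sizes $m$ sum to at most $80n$.

**Accuracy.** Read from the last round to the first, the sizes exceed $m_0$ and grow geometrically. The total failure probability in Lemma 5 is therefore at most $80\delta/m_0\le\delta$.

Let $m_1=c_0d\varepsilon^{-2}\log(d/(\varepsilon\delta))\le m_0$. The function $\log(m/\delta)/m$ decreases for $m\ge m_1$, and $(3/4)^J\le\varepsilon m_0/(c_0m)$. Hence the relative errors of all rounds sum to
$$O\Big(\sqrt{\frac{d\log(m_1/\delta)}{m_1}}+\frac\varepsilon{c_0}\Big)=O\Big(\varepsilon\sqrt{\frac{\log c_0}{c_0}}\Big).$$
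This is at most $\varepsilon/2$ for large $c_0$. The cost of every sphere is thus multiplied by a factor between $1-\varepsilon/2$ and $e^{\varepsilon/2}\le1+\varepsilon$. $\square$

The proof uses the input only through Definition 2. It therefore also applies to inputs with weights at least 1, with $n$ replaced by the total weight.

## 3. Lower Bounds

Let $m^*(n,d,\varepsilon)$ be the least $m$ such that every set of at most $n$ points in $\mathbb R^d$ has an $\varepsilon$-coreset with at most $m$ points.

**Theorem 3.** *There is an absolute constant $\varepsilon_0\in(0,1/2]$ such that the following hold for $d\ge2$ and $0<\varepsilon\le\varepsilon_0$.*

*(i) If $n\ge1/\varepsilon$, then $m^*(n,d,\varepsilon)=\Omega(\log n\log(1/\varepsilon))$.*

*(ii) If $n\ge d^2$, then $m^*(n,d,\varepsilon)=\Omega(d\min\{d,\varepsilon^{-2}\})$.*

Collinear points spread over many scales were used by Varadarajan and Xiao to show that total sensitivity in shape fitting can be logarithmic [4–6]. The example for (i) is of that type, and the new feature is the factor $\log(1/\varepsilon)$. Part (ii) is essentially the known lower bound for cut sparsifiers [19]. We include a direct proof for completeness.

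### 3.1. Proof of Theorem 3(i)

Let $P=\{i^{-2/3}e_1:1\le i\le n\}$. Let $w_i\ge0$ be the weight of the $i$-th point in an $\varepsilon$-coreset, with $w_i=0$ if the point is absent. Fix integers $k\ge1$ and $N$ with $k+1\le N\le n/2$. We prove the following claim.

> If at most $k$ indices in $(N/3,3N)$ have positive weight, then $\log(1/\varepsilon)\le c_2k$, where $c_2$ is an absolute constant.

**Step 1: the coreset nearly preserves moments.** Put $R=N^{-2/3}$, $u_i=(N/i)^{2/3}$ and $Y_i=1/(1+u_i^2)$. For $r=R\sqrt{1-z}$, the distance from the $i$-th point to $S(re_2,r)$ is $Rh_i(z)$, where
$$h_i(z)=\sqrt{1/Y_i-z}-\sqrt{1-z}=\frac{u_i^2}{\sqrt{1/Y_i-z}+\sqrt{1-z}}.$$
These functions are holomorphic for $|z|<1$. For $|z|\le1/2$, the denominator has real part at least $(2Y_i)^{-1/2}$. At $z=0$ it is at most $2Y_i^{-1/2}$. So $|h_i(z)|\le3h_i(0)$ on this disc. Also,
$$\sum_ih_i(0)\le\sum_i\min\{u_i,u_i^2\}\le6N,$$
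and the coreset property gives $\sum_iw_ih_i(0)\le12N$.

It follows that $H=\sum_i(w_i-1)h_i$ satisfies $|H|\le54N$ on the disc $|z|\le1/2$. On its real diameter, the coreset property gives $|H|\le18\varepsilon N$.

By the two-constants theorem [20], applied in each half-disc, there is an absolute $\omega>0$ with the following property. A holomorphic function bounded by $B$ on this disc, and by $\varepsilon B$ on the diameter, is bounded by $\varepsilon^\omega B$ for $|z|\le1/4$. Cauchy's estimate now bounds the $j$-th Taylor coefficient of $H$ by $54N4^j\varepsilon^\omega$. That coefficient is
$$(-1)^j\binom{1/2}j\sum_i(w_i-1)\big(Y_i^{j-1/2}-1\big),$$
and $|\binom{1/2}j|\ge4^{-j}$.

Put $\mu_i=\sqrt{Y_i}(1-Y_i)$. Subtracting the sums for $j+1$ and $j+2$ gives
$$\Big|\sum_i(w_i-1)\mu_iY_i^j\Big|\le Ne^{O(j+1)}\varepsilon^\omega\qquad(j\ge0).\tag{7}$$
We also note that $\sum_i\mu_i\le\sum_i\min\{1,u_i^2\}\le4N$.

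**Step 2: a separating polynomial.** If $Y_i\in(1/4,3/4)$, then $i\in(N/3,3N)$. So there is a monic polynomial $G$ of degree $k$, with all roots in $(1/4,3/4)$, that vanishes at every such $Y_i$ with $w_i>0$. For a large absolute integer $M$, let
$$\Pi(Y)=\big(Y-\tfrac14\big)\big(\tfrac34-Y\big)\,G(Y)^2\,\big(4Y(1-Y)\big)^{Mk}.$$
Then $\sum_iw_i\mu_i\Pi(Y_i)\le0$, and $\Pi\ge-(3/4)^{Mk}$ on $[0,1]$.

For $N\le i<2N$ we have $Y_i\in[0.5,0.72]$. Therefore
$$\mu_i\Pi(Y_i)\ge10^{-3}(4/5)^{Mk}G(Y_i)^2.$$
Consecutive values $Y_i$ in this range differ by at least $1/(10N)$. Let $D=\lfloor N/(k+1)\rfloor\ge N/(4k)$. The range contains $D$ disjoint arithmetic progressions of length $k+1$ and step $D$. Within each, the values $Y_i$ are at least $1/(40k)$ apart.

On one such progression, Lagrange's formula for the leading coefficient of $G$ gives
$$1\le\max_i|G(Y_i)|\sum_{j=0}^k\frac{(40k)^k}{j!\,(k-j)!}\le220^k\max_i|G(Y_i)|.$$
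Taking the maximizing index from each progression, we obtain
$$\sum_i\mu_i\Pi(Y_i)\ge\frac{N}{4000k}\,220^{-2k}(4/5)^{Mk}-4N(3/4)^{Mk}\ge Ne^{-O(k)},$$
provided that $M$ is large enough.

The polynomial $\Pi$ has degree $O(k)$, and its coefficients have absolute sum $e^{O(k)}$. By (7),
$$Ne^{-O(k)}\le\sum_i(1-w_i)\mu_i\Pi(Y_i)\le Ne^{O(k)}\varepsilon^\omega.$$
This proves the claim.

**Step 3: counting.** Take $k=\lfloor\log(1/\varepsilon)/(2c_2)\rfloor$, which is at least 1 when $\varepsilon_0$ is small. By the claim, every admissible interval $(N/3,3N)$ contains more than $k$ coreset indices. These intervals are disjoint when $N$ runs over the powers of 9. Since $n\ge1/\varepsilon$, we have $k=O(\log n)$, so $[k+1,n/2]$ contains $\Omega(\log n)$ such powers. $\square$

### 3.2. Proof of Theorem 3(ii)

Let $h=\lfloor d/2\rfloor$ and $P=\{e_i-e_{h+j}:1\le i,j\le h\}$. Consider an $\varepsilon$-coreset with $m$ points and weights $w_{ij}$, extended by zero. For a unit vector $z$, $\operatorname{dist}(p,S(tz,t))\to|\langle p,z\rangle|$ as $t\to\infty$. So the coreset preserves $\sum_p|\langle p,z\rangle|$ within $1\pm\varepsilon$ for every $z\in\mathbb R^d$.

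Taking $z=e_i$ gives $\sum_jw_{ij}\ge h/2$. Next take $z=(\xi,\zeta)$ and $z=(\xi,-\zeta)$, where $\xi,\zeta\in\{\pm1\}^h$, padded by a zero if $d$ is odd. Subtracting the two guarantees gives
$$\Big|\sum_{i,j}(w_{ij}-1)\xi_i\zeta_j\Big|\le\varepsilon h^2.$$
Maximize over $\xi$ and average over $\zeta$. Khintchine's inequality $\mathbb E|\langle a,\zeta\rangle|\ge\|a\|/\sqrt2$ yields
$$\sum_i\Big(\sum_j(w_{ij}-1)^2\Big)^{1/2}\le\sqrt2\,\varepsilon h^2.\tag{8}$$

Suppose $m\le h^2/8$. Then at least $h/2$ rows have at most $2m/h\le h/4$ nonzero weights. In such a row, the numbers $w_{ij}-1$ sum to at least $h/4$ over the support. By Cauchy–Schwarz, the row contributes at least $\frac h4\sqrt{h/(2m)}$ to (8). It follows that $m\ge h/(256\varepsilon^2)$.

In all cases, $m\ge\min\{h^2/8,\ h/(256\varepsilon^2)\}$. $\square$

## 4. Conclusions

In the size of a coreset for the median-sphere, the number of input points contributes only the additive term $O(\log n\log(1/\varepsilon))$. For small $\varepsilon$ and $n\ge1/\varepsilon$, this term is necessary already for circles in the plane.

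Two questions about the other term remain open. When $d\ge\varepsilon^{-2}$, our bounds for it differ by a factor of $O(\log d)$, which the method of [11] might help to remove. For fixed $d$, we have not shown that the exponent 2 of $1/\varepsilon$ is necessary. It would also be interesting to obtain additive bounds for other shapes, such as cylinders.
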